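# How Close Without Memory? Sharp Set-Point Accuracy for Companion-Form Models with Identifiable Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Badings, Romao, Abate, and Jansen (2023) seek a controller that sees only the current state and time, and that meets a specification for every value of a constant unknown parameter. Their abstraction lets the parameter change at each step. We determine how much any method can gain over this relaxation when the task is to hold the state near a set-point. We consider linear models in block companion form, with $n$ states in $\nu$ blocks, a sufficiently large control set, and $p$ parameters that are identifiable from the equilibrium input and from the first transition. The noise has norm at most $\sigma$ and density $O(\sigma^{-n})$. The relaxation certifies nothing below a tolerance that is independent of $\sigma$. We prove that, as $\sigma\to0$, the optimal tolerance has order

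$$\sigma^\kappa,\qquad \kappa=\frac{(\nu+1)n-\nu p}{(\nu+1)n+p},$$

uniformly over all horizons $K\ge2\nu+2$. For scalar models this is a cube-root law. The lower bound holds for all measurable memoryless controllers. The matching controller stores the leading digits of the parameter in the plant state, and forgets and remeasures the other digits in turn.

## 1 Introduction

**Constant parameters.** A mass or a radiator output may be unknown, but it stays the same during a run. The formal problem of Badings et al. (2023) reflects this: one controller $u_k=c(x_k,k)$ must succeed for each fixed parameter in a polytope. Their solution is an interval Markov decision process (iMDP) that covers every parameter value separately at every step. We ask what accuracy is lost in this relaxation.

**Regulation without memory.** Holding a set-point requires an input that depends on the parameter. An integrator or an estimator would learn this input, but a controller $c(x_k,k)$ has neither. It must read the input off the state. The closer the state is to the set-point, the fewer values it can distinguish above the noise.

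> **Problem.** Given a linear model with a constant unknown parameter and noise of size $\sigma$, find the smallest tolerance within which a memoryless controller can hold the state at a set-point, for all parameter values.

**Forgetting on purpose.** The following sketch ignores carries and safety margins. Let $x_{k+1}=\theta+u_k+\eta_k$, with $\theta=0.d_1d_2d_3$ in base $N$ and noise below the third digit. A state of size $1/N$ has room for two digits, so it cannot hold all of $\theta$.

A controller that knows $d_1,d_2$ cancels both and writes $d_1$ in the second position. The plant supplies $d_3$, so the next state is $0.0d_1d_3$. Now the controller cancels $d_1,d_3$ and writes $d_1$ in the third position. The plant supplies $d_2$, giving $0.0d_2d_1$. This cycle continues forever, with error about $1/N\approx\sigma^{1/3}$.

We prove two results for block companion models whose parameters are identifiable at the set-point.

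**1) A limit for every controller.** If the noise is bounded by $\sigma$ and has density $O(\sigma^{-n})$, no memoryless controller attains tolerance $o(\sigma^\kappa)$ with a fixed positive probability. This is already true over $\nu+2$ consecutive steps, and on average over the parameter.

**2) A matching controller.** Given an informative first transition and a large enough control set, tolerance $O(\sigma^\kappa)$ can be maintained from step $\nu+1$ on. The guarantee holds for every parameter and every noise sequence bounded by $\sigma$.

**Contributions.** Under these assumptions, we obtain the following picture as $\sigma\to0$.

| Approach | Best tolerance |
|---|---|
| Parameter treated as stepwise nondeterminism | $\Omega(1)$ |
| Constant parameter, controller $c(x_k,k)$ | $\Theta(\sigma^\kappa)$ |
| Constant parameter, controller with memory | $\Theta(\sigma)$ |

The middle row is our result, and the other two are simple observations. For an isolated room of the temperature benchmark of Badings et al. (2023), the exponent is $4/7$.

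### Related Work

**Abstractions.** Badings et al. (2023) extend the sampling-based abstractions of Badings et al. (2022) to uncertain parameters, and prove soundness. Gracia and Lahijanian (2026) study when refining an abstraction approaches the optimum for a fully known model. The gap studied here survives every refinement.

**Feedback with and without memory.** The internal model principle (Francis and Wonham 1976) explains why robust linear regulation uses integrators. Ho-Mock-Qai and Dayawansa (1999) show that one nonlinear static feedback can stabilize, though not asymptotically, any countable family of stabilizable systems. Shakouri, Heidema, and van Waarde (2026) give compact families that no static feedback stabilizes. These are the closest results we know for our controller class, and they concern stabilizability rather than attainable accuracy. With memory, Ho (2026) finds the exact minimax value of a scalar adaptive control problem.

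**Information in control.** Signaling through the plant goes back to Witsenhausen (1968), and Grover, Park, and Sahai (2013) analyze lattice strategies for it. Our lower bound follows the counting tradition of data-rate theorems (Nair et al. 2007), with the plant state as the channel. One of our packing arguments uses a theorem of Haxell (2001).

## 2 Problem Statement

We write $\|\cdot\|$ for the Euclidean norm and $|S|$ for volume. Constants in $O(\cdot)$ depend only on the model, the set-point, and the quantities $D,x_0,u_0$ below. They do not depend on $\sigma$, the tolerance, the horizon, or the design constant $L$ of Sect. 4.

### Models with Constant Uncertain Parameters

The state $x=(x^1,\dots,x^\nu)\in\mathbb R^n$ consists of $\nu$ blocks in $\mathbb R^m$, so $n=\nu m$. The input lies in a polytope $\mathcal U\subset\mathbb R^m$. The dynamics are

$$x_{k+1}^i=x_k^{i+1}+\eta_k^i\quad(i<\nu),\qquad x_{k+1}^\nu=F(x_k,u_k,\theta)+\eta_k^\nu, \tag{1}$$

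where $F(x,u,\theta)=A(\theta)x+B(\theta)u+g(\theta)$. The coefficients are affine in the constant parameter $\theta$, which lies in a convex polytope $\Gamma\subset\mathbb R^p$ with nonempty interior, $p\ge1$.

For $g=0$, this is an instance of the model of Badings et al. (2023). The case $\nu=1$ is the fully actuated one and imposes no structure on $A$.

Since $F$ is affine in $\theta$, there is an $m\times p$ matrix $\Phi(x,u)$, affine in $(x,u)$, such that

$$F(x,u,\theta)-F(x,u,\theta')=\Phi(x,u)(\theta-\theta'). \tag{2}$$

Fix a set-point $x^\star=(y^\star,\dots,y^\star)$. When $B(\theta)$ is invertible, the input that steers the last block to $y$ is

$$U(x,y,\theta)=B(\theta)^{-1}\big(y-A(\theta)x-g(\theta)\big).$$

Put $u^\star(\theta)=U(x^\star,y^\star,\theta)$ and $\Phi^\star(\theta)=\Phi(x^\star,u^\star(\theta))$.

**Assumption 1.** The noise is i.i.d., satisfies $\|\eta_k\|\le\sigma\le1$, and has a density bounded by $D\sigma^{-n}$.

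**Assumption 2.** For each $\theta\in\Gamma$, the matrix $B(\theta)$ is invertible and $\Phi^\star(\theta)$ has rank $p$. In particular, $p\le m$.

**Assumption 3.** For the given initial state $x_0$, some $u_0\in\mathcal U$ gives $\Phi(x_0,u_0)$ rank $p$. The set $\mathcal U$ contains a sufficiently large ball about the origin, whose radius does not depend on $\sigma$ or the horizon.

Under Assumption 2, the rank condition in Assumption 3 holds for $x_0=x^\star$. It therefore holds for almost every $x_0$, because a nonzero polynomial vanishes only on a null set.

**Example 1.** The model $x_{k+1}=ax_k+\theta u_k+\eta_k$, with $a\ne1$, $\theta\in[0.9,1.1]$, and $x^\star\ne0$, satisfies Assumption 2 with $n=\nu=p=1$.

**Example 2.** Take one room of the temperature benchmark of Badings et al. (2023), without coupling to other rooms. Let $x^1$ be the radiator temperature and $x^2$ its noise-free successor, a known affine function of the room and radiator temperatures. This gives Eq. (1) with $n=\nu=2$, where the single parameter is the radiator output. Assumption 2 holds at every equilibrium where the two temperatures differ.

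### The Regulation Problem

**Definition 1.** A *memoryless controller* is a Borel map $c\colon\mathbb R^n\times\mathbb N\to\mathcal U$. Let $T_\varepsilon$ be the closed ball of radius $\varepsilon$ about $x^\star$. The *success probability* under $u_k=c(x_k,k)$ is

$$V_\varepsilon(\theta,c)=\mathbb P\{x_k\in T_\varepsilon\text{ for all }\nu+1\le k\le K\}.$$

**Formal problem.** Given $\lambda\in(0,1]$, determine the infimum $\varepsilon^\star$ of all $\varepsilon$ for which some memoryless controller has $V_\varepsilon(\theta,c)\ge\lambda$ for every $\theta\in\Gamma$.

Sect. 5 expresses this task as a reach-avoid problem. Throughout, we write

$$\chi=n-\frac{\nu p}{\nu+1},\qquad \kappa=\frac{\chi}{\chi+p}.$$

## 3 Lower Bounds on the Tolerance

We first show that a successful input reveals the parameter.

**Lemma 1.** Under Assumption 2, the following hold for all $\theta,\theta'\in\Gamma$.

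(a) The smallest singular value of $\Phi(x,u)$ is bounded away from zero when $(x,u)$ is within a fixed small distance of $(x^\star,u^\star(\theta))$.

(b) $\|\theta-\theta'\|=O(\|u^\star(\theta)-u^\star(\theta')\|)$.

(c) If $\|\eta_k\|\le\varepsilon$ and $x_k,x_{k+1}\in T_\varepsilon$ under parameter $\theta$, then $u_k=u^\star(\theta)+O(\varepsilon)$.

*Proof.* Part (a) follows from continuity and compactness. For (b), apply (a) to

$$B(\theta')\big(u^\star(\theta)-u^\star(\theta')\big)=\Phi^\star(\theta)(\theta'-\theta),$$

where both sides equal $F(x^\star,u^\star(\theta),\theta')-y^\star$. For (c), use $u_k=U(x_k,x_{k+1}^\nu-\eta_k^\nu,\theta)$. ∎

### Stepwise Nondeterminism

**Lemma 2.** Under Assumptions 1 and 2, there is an $\varepsilon_0>0$, independent of $\sigma$, with the following property. Let $\sigma\le\varepsilon\le\varepsilon_0$ and $K\ge\nu+2$. An adversary who chooses the parameter anew after each input can make any controller fail surely.

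*Proof.* Fix two distinct parameters. By Lemma 1(b,c), for small $\varepsilon$ no input keeps a state of $T_\varepsilon$ in $T_\varepsilon$ under both. At step $\nu+1$, the adversary chooses one for which the input fails. ∎

Suppose that the intervals of an iMDP are correct for every parameter. By backward induction, robust value iteration then gives a lower bound on the success probability against this adversary. It therefore returns zero in the range of Lemma 2, whatever the partition and the number of samples.

### Constant Parameters

**Theorem 1 (Lower bound).** Under Assumptions 1 and 2, let $K\ge2\nu+2$ and $\varepsilon\ge\sigma$. Every memoryless controller satisfies

$$\frac1{|\Gamma|}\int_\Gamma V_\varepsilon(\theta,c)\,d\theta=O\!\left((\varepsilon/\sigma^\kappa)^{(\chi+p)/2}\right).$$

The proof is in Appendix A. Its idea is simplest for $\nu=1$. By Lemma 1, about $\varepsilon^{-p}$ parameter cells must use essentially disjoint parts of $T_\varepsilon$. Two consecutive states determine the parameter to accuracy $\sigma$. Each cell thus needs $(\varepsilon/\sigma)^p$ distinguishable pairs of states, and hence $(\varepsilon/\sigma)^{p/2}$ states. Only $(\varepsilon/\sigma)^n$ states are available in total.

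## 4 Storing the Parameter in the State

**Theorem 2 (Matching controller).** Under Assumptions 2 and 3, for all sufficiently small $\sigma$ there is a memoryless controller such that

$$\|x_k-x^\star\|=O(\sigma^\kappa)\qquad\text{for all }k\ge\nu+1,$$

for every $\theta\in\Gamma$ and every noise sequence with $\|\eta_k\|\le\sigma$. From step $\nu+1$ on, the controller has period $\nu+1$.

We describe the controller here and verify it in Appendix A. Set

$$N=\left\lceil\sigma^{-p/((\nu+1)n+p)}\right\rceil,\qquad \delta=N^{\nu+1}\sigma.$$

Then

$$\delta=\Theta(\sigma^\kappa),\qquad \delta^{-p}\le N^{(\nu+1)n-\nu p}. \tag{3}$$

Both constructions below use a large constant $L$, and $\sigma$ is taken small after $L$ is fixed. On states not covered by the description, the controller outputs zero.

### Fully Actuated Models

Let $\nu=1$ and $s=N\sigma$. Since $p\le n$, we have $N^3\sigma\le8$, and so $\delta s\le8\sigma$.

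**Cells and codewords.** The *coarse cells* are the half-open grid cubes of side $\delta$ that meet $\Gamma$. By Eq. (3), there are $O(N^{2n-p})$ of them. Choose $\theta_j\in\Gamma$ in coarse cell $j$, and cut this cell into $N^p$ *fine cells* of side $s$.

We will choose states $b_j=x^\star+O(\delta)$ and inputs $v_j$ with $\|v_j-u^\star(\theta_j)\|\le L\delta$. Define

$$a_j=F(b_j,v_j,\theta_j),\qquad P_j=\Phi(b_j,v_j),\qquad Q_j=\Phi\big(a_j,U(a_j,b_j,\theta_j)\big).$$

The *codeword* of a point $t$ in coarse cell $j$ is

$$X_j(t)=F(b_j,v_j,t)=a_j+P_j(t-\theta_j).$$

The state will alternate between revealing $t$ and revealing $\theta-t$. It reveals $j$ at all times. We write $Q_j^+$ for the pseudoinverse of $Q_j$.

**Lemma 3 (Two-step cycle).** There are constants $C_1,C_2$, independent of the choice of $b_j,v_j$, such that the following holds for small $\sigma$. Let $t$ lie in coarse cell $j$, and let $\tau=\theta-t$ satisfy $\|\tau\|\le2\sqrt p\,s$.

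(a) If $\|x-X_j(t)\|\le C_2\sigma$, the input $U(x,b_j,t)$ leads to within $C_1\sigma$ of $b_j+Q_j\tau$.

(b) If $\|x-b_j-Q_j\tau\|\le C_1\sigma$, the input $U\big(x,\,a_j-P_jQ_j^+(x-b_j),\,\theta_j\big)$ leads to within $C_2\sigma$ of $X_j(t)$.

The constant $C_2$ may be replaced by any larger constant.

To use these inputs, the controller must recognize $(j,t)$ in (a) and $j$ in (b). The difficulty is that the codewords of different cells lie on differently oriented planes, yet must be packed at constant density. We exploit the freedom to choose $t$ anywhere in its fine cell.

**Lemma 4 (Packing).** For large $L$ and small $\sigma$, one can choose $b_j$, $v_j$, and one *marked point* in each fine cell so that:

(a) the sets $S_j=\{b_j+Q_j\tau+\xi:\|\tau\|\le2\sqrt p\,s,\ \|\xi\|\le C_1\sigma\}$ are pairwise disjoint;

(b) the codewords of distinct marked points are more than $2C_2\sigma$ apart.

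### Models of Higher Order

Let $\nu\ge2$. Now a block remains in the state for $\nu$ steps. We therefore split the fine part of the parameter into $\nu+1$ digits, and remeasure each digit as soon as it has left the state.

All discrete data below are computed from a single estimate $\tilde\theta\in\Gamma$ with $\tilde\theta=\theta+O(\sigma)$, obtained at start-up.

**Leading digits.** Put $R_1=N^{\nu p}$ and $R_2=N^{(\nu+1)(m-p)}$. Choose:

- $\bar\theta\in\Gamma$ within $O(N^{-\nu^2})$ of $\tilde\theta$, from a fixed list of at most $R_1^\nu$ points;
- $\hat\theta\in\Gamma$ within $O(\delta)$ of $\tilde\theta$, from a list of at most $R_2^\nu$ points that depends on $\bar\theta$.

These lists exist because a set of diameter $d$ in $\mathbb R^p$ has an $O(dR^{-1/p})$-net of at most $R$ points, and $(R_1R_2)^\nu\ge\delta^{-p}$ by Eq. (3).

Encode the index of $\bar\theta$ by symbols $\mu_0,\dots,\mu_\nu\in\mathbb Z/R_1\mathbb Z$ that sum to zero. Encode the index of $\hat\theta$ likewise by $\mu'_0,\dots,\mu'_\nu\in\mathbb Z/R_2\mathbb Z$. In each case, any $\nu$ symbols determine the index.

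**Trailing digits.** Let $I$ index $p$ rows of $\Phi^\star(\bar\theta)$ whose minor is largest in absolute value, and let $\Phi_I$ be that submatrix. Put

$$W=\Phi^\star(\bar\theta)\Phi_I^{-1},\qquad z=\Phi_I(\theta-\hat\theta),\qquad w=L\sigma.$$

Then $W=O(1)$ by Cramer's rule, and its rows in $I$ form the identity.

Starting from $\Phi_I(\tilde\theta-\hat\theta)=O(\delta)$, round successive remainders to obtain $e_i\in wN^i\mathbb Z^p$ for $i=\nu,\dots,1$. Let $e_0=z-\sum_{i\ge1}e_i$. For large $L$,

$$z=e_0+\dots+e_\nu,\qquad \|e_i\|_\infty\le wN^{i+1}. \tag{4}$$

**Blocks.** The *block of type $i$* is

$$y_i=y^\star+\gamma_i+We_i,$$

where the code vector $\gamma_i$ is built as follows.

1. Each coordinate in $I$ has the form $wa+4wN^{i+1}b$, with integers $0\le a<N^i$ and $0\le b<N^{\nu-i}$. These $R_1$ combinations encode $\mu_i$.
2. Each other coordinate has the form $wa$, with an integer $0\le a<N^{\nu+1}$. These $R_2$ combinations encode $\mu'_i$.
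3. So far, $\gamma_i+We_i=O(L\delta)$. We add $fC_3L\delta$ to the first coordinate, where the integer *flag* $f$ is $O(1)$, and $C_3$ is large enough for $f$ to be read by rounding. The flag records $I$ and a residue used at start-up.

**Lemma 5 (Decoding).** Fix a constant $C$, and let $L$ be large in terms of $C$. Suppose that $\nu$ blocks of known, distinct types are given with errors at most $C\sigma$. Then one can recover $\bar\theta$, $\hat\theta$, and every $\gamma_i$. For each given type $i$, one also obtains an estimate $\hat e_i$ of $e_i$. It is exact for $i\ge1$. For $i=0$, its error is at most that of the block.

**Control law.** The block $x_k^\nu$ has type $k\bmod(\nu+1)$. At time $k\ge\nu+1$, the state lacks exactly the type $i=(k+1)\bmod(\nu+1)$, and we apply

$$u_k=U\Big(x_k,\ y^\star+\gamma_i-W\sum_{l\ne i}\hat e_l,\ \hat\theta\Big). \tag{5}$$

The plant then supplies the missing term $We_i$.

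## 5 The Optimal Tolerance

**Theorem 3 (Sharp exponent).** Under Assumptions 1–3, fix $\lambda\in(0,1]$. There are constants $c_\lambda,C,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $K\ge2\nu+2$,

$$c_\lambda\sigma^\kappa\le\varepsilon^\star\le C\sigma^\kappa.$$

*Proof.* Theorem 2 gives the upper bound. If $\varepsilon$ is feasible, so is $\max\{\varepsilon,\sigma\}$, and Theorem 1 gives $\max\{\varepsilon,\sigma\}\ge c_\lambda\sigma^\kappa$. Since $\kappa<1$, this implies the lower bound for small $\sigma$. ∎

Examples 1 and 2 have $\kappa=1/3$ and $\kappa=4/7$. More generally, $\kappa=1/3$ whenever $p=n$, and $\kappa=n^2/(n^2+n+1)$ for single-input models.

**Controllers with memory.** Under Assumption 3, the first transition gives an estimate $\tilde\theta=\theta+O(\sigma)$. Remembering it and applying $U(x_k,y^\star,\tilde\theta)$ achieves tolerance $O(\sigma)$. This order is optimal, because the density bound gives $V_\varepsilon=O((\varepsilon/\sigma)^n)$ for any controller.

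**Reach-avoid form.** Append a clock, not counted in $n$, that starts at zero and has independent increments uniform on $[1,1+1/(2K)]$. At step $k\le K$ it lies in $[k,k+\frac12]$. For a large fixed ball $\mathcal B$, take the safe set and goal

$$\mathcal Z=\big(\mathcal B\times[0,\nu+\tfrac12]\big)\cup\big(T_\varepsilon\times[0,K+1]\big),\qquad \mathcal G=T_\varepsilon\times[K,K+1].$$

This is a reach-avoid specification of the kind in Badings et al. (2023). Theorem 2 applies because its start-up states are bounded. Theorem 1 applies after conditioning on the clock and averaging.

## 6 Conclusions and Future Work

For block companion models under Assumptions 1–3, the best set-point accuracy of memoryless feedback has order $\sigma^\kappa$. Stepwise nondeterminism thus loses an unbounded factor, and Theorem 3 gives the limit of any improvement that keeps the same controller class.

**Scope.** Our controller is discontinuous and resolves the state at the scale of the noise. Its role is to establish the limit. Where memory is available, using it is simpler and more accurate.

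**Open cases.** We do not treat unmatched uncertainty, unequal controllability indices, or parameters that cannot be identified at the set-point. The simplest unresolved case is $x_{k+1}=ax_k+bu_k+\eta_k$ with both $a$ and $b$ unknown. There, we do not know whether the optimal tolerance tends to zero with $\sigma$ uniformly in the horizon.

## Appendix A: Proofs

### Proof of Theorem 1 (Lower Bound)

Let $\bar V$ denote the average in the theorem. We may assume that $\bar V>0$ and that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. Put $k=\nu+1$.

**States assigned to a cell.** Intersect $\Gamma$ with a grid of side $\varepsilon$, and choose a point $\theta_J$ in each resulting cell $J$. For $0\le l\le\nu$, define

$$Y_l^J=\{x\in T_\varepsilon:\|c(x,k+l)-u^\star(\theta_J)\|\le C\varepsilon\}.$$

For a suitable constant $C$, Lemma 1(c) shows that every successful run with $\theta\in J$ has $x_{k+l}\in Y_l^J$ for all these $l$. This step uses $K\ge2\nu+2$. By Lemma 1(b), for each $l$ a state belongs to $O(1)$ of these sets. Hence

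$$\sum_J|Y_l^J|=O(\varepsilon^n). \tag{6}$$

**Discarding thin parts.** Tile $\mathbb R^n$ by grid cubes of side $\sigma$. Call a cube *heavy* for $(J,l)$ if $Y_l^J$ fills at least a fraction $\beta$ of it. There are at most $|Y_l^J|/(\beta\sigma^n)$ heavy cubes.

Given $\theta$ and the past, $x_{k+l}$ ranges over $O(1)$ cubes and has density at most $D\sigma^{-n}$. So the probability that it lies in $Y_l^J$, but outside the heavy cubes, is $O(\beta)$.

Let $E_J$ be the event that, for all $0\le l\le\nu$, the state $x_{k+l}$ lies in $Y_l^J$ and in a cube heavy for $(J,l)$. Put $\omega_J=\int_J\mathbb P_\theta(E_J)\,d\theta$. Taking $\beta$ to be a small constant multiple of $\bar V$ gives

$$\sum_J\omega_J\ge\tfrac12|\Gamma|\bar V. \tag{7}$$

**Three entropy bounds.** Fix $J$ with $\omega_J>0$. Draw $\theta$ uniformly from $J$, run the system, and condition on $E_J$. Let $Z_l=(Z_l^1,\dots,Z_l^\nu)$ be the index of the cube containing $x_{k+l}$, split into blocks. Write $H$ for Shannon entropy. Counting heavy cubes gives

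$$H(Z_l)\le\log\frac{|Y_l^J|}{\beta\sigma^n}. \tag{8}$$

Next, let $l<\nu$. For fixed $\theta$ and before conditioning, the pair $(x_{k+l},x_{k+l+1})$ has density at most $D^2\sigma^{-2n}$. This density vanishes at $(x,x')$ unless

$$\|(x')^\nu-F(x,c(x,k+l),\theta)\|\le\sigma.$$

For fixed $x\in Y_l^J$ and $x'$, Eq. (2) and Lemma 1(a) confine such $\theta$ to a set of volume $O(\sigma^p)$. Integrating over $\theta$ and over two cubes shows that each value of $(Z_l,Z_{l+1})$ has conditional probability $O(\sigma^p/\omega_J)$. Therefore

$$H(Z_l)+H(Z_{l+1}\mid Z_l)\ge\log(\omega_J/\sigma^p)-O(1). \tag{9}$$

Finally, the shift structure of Eq. (1) gives

$$x_{k+\nu}^i=x_{k+l}^{i+\nu-l}+O(\sigma)\quad(i\le l),\qquad x_{k+\nu}^{l+1}=x_{k+l+1}^\nu+O(\sigma).$$

Thus $Z_l$ determines $(Z_\nu^1,\dots,Z_\nu^l)$ up to $O(1)$ possibilities. Likewise, $(Z_l,Z_\nu^{l+1})$ determines $Z_{l+1}$ up to $O(1)$ possibilities. It follows that

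$$H(Z_{l+1}\mid Z_l)\le H(Z_\nu^{l+1}\mid Z_l)+O(1)\le H(Z_\nu^{l+1}\mid Z_\nu^1,\dots,Z_\nu^l)+O(1). \tag{10}$$

**Summation.** Sum Eqs. (9) and (10) over $l<\nu$. By the chain rule,

$$\nu\log(\omega_J/\sigma^p)\le\sum_{l=0}^\nu H(Z_l)+O(1).$$

Insert Eq. (8), exponentiate, and multiply by the trivial bound $\omega_J\le\varepsilon^p$. Taking the $(\nu+1)$-th root and using the AM–GM inequality yields

$$\omega_J=O\Big(\beta^{-1}\varepsilon^{p/(\nu+1)}\sigma^{-\chi}\sum_{l=0}^\nu|Y_l^J|\Big).$$

Sum over $J$ and use Eqs. (6) and (7). Since $n+p/(\nu+1)=\chi+p$, we obtain $\bar V^2=O(\varepsilon^{\chi+p}\sigma^{-\chi})$, as claimed. ∎

### Proof of Lemma 3 (Two-Step Cycle)

For small $\sigma$, all arguments below lie in a fixed compact set on which $U$ and $\Phi$ are Lipschitz. By Lemma 1(a), the matrices $P_j,Q_j$ have rank $p$, and they and their pseudoinverses are $O(1)$. These bounds do not depend on the choice of $b_j,v_j$.

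For (a), we have $C_2\sigma\le\delta$ for small $\sigma$. Hence $(x,u)$ is within $O(\delta)$ of $(a_j,U(a_j,b_j,\theta_j))$. By Eq. (2), the successor is

$$b_j+\Phi(x,u)\tau+\eta=b_j+Q_j\tau+O(\delta s+\sigma).$$

As $\delta s\le8\sigma$, this defines $C_1$, independently of $C_2$.

For (b), put $\hat\tau=Q_j^+(x-b_j)=\tau+O(\sigma)$. Since $v_j=U(b_j,a_j,\theta_j)$, we have $(x,u)=(b_j,v_j)+O(s)$. Also $\theta-\theta_j=O(\delta)$. The successor is

$$a_j-P_j\hat\tau+\Phi(x,u)(\theta-\theta_j)+\eta=a_j+P_j(\theta-\theta_j-\tau)+O(\delta s+\sigma).$$

This equals $X_j(t)+O(\sigma)$, so every sufficiently large $C_2$ works. ∎

### Proof of Lemma 4 (Packing)

**Choosing the states $b_j$.** Each $S_j$ lies within $O(s)$ of $b_j$. If $p=n$, there are $O(N^n)$ coarse cells. Place the $b_j$ on a grid whose spacing is a large constant times $s$. They fit within $O(Ns)=O(\delta)$ of $x^\star$, and (a) holds.

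Now let $p<n$. Cover $\Gamma$ by $O(N^p)$ disjoint cubes of side $1/N$. Within each cube, split the indices $j$ whose $\theta_j$ it contains into as few groups of size at most $N^{n-p}$ as possible. The number of groups is

$$O\big(N^p+N^{2n-p}/N^{n-p}\big)=O(N^n).$$

Here $N^3\sigma\to0$, so $L\delta\le1/N$ for small $\sigma$. Thus, for any admissible inputs $v_j$, all matrices $Q_j$ of a group are within $O(1/N)$ of $\Phi^\star(\theta_{j_0})$, where $j_0$ is one of its members. Let $E$ be the range of that matrix. Then $S_j$ lies within $O(s/N+\sigma)=O(\sigma)$ of the plane $b_j+E$.

Offset the $b_j$ of the group from a common center by distinct points of a grid in $E^\perp$. Use $N$ points per side and a spacing equal to a large constant times $\sigma$. The sets of the group are then disjoint and lie within $O(s)$ of the center. Placing the $O(N^n)$ centers as in the case $p=n$ proves (a).

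**Choosing the inputs $v_j$.** Call the points of $h\sigma\mathbb Z^p$ that lie in coarse cells *candidates*. By Lemma 1(a), we can fix the integer $h$, independently of $L$, so that candidates in the same coarse cell have codewords more than $6C_2\sigma$ apart. A coarse cell has at most $N^{2p}$ candidates. A fine cell has at least $2\Delta$, where

$$\Delta=\left\lfloor\tfrac12\lfloor N/h\rfloor^p\right\rfloor=\Theta(N^p).$$

Draw the $v_j$ independently and uniformly from the balls of radius $L\delta$ about $u^\star(\theta_j)$. For a fixed candidate $t$, the codeword $X_j(t)=A(t)b_j+B(t)v_j+g(t)$ has density $O((L\delta)^{-n})$.

A fixed ball of radius $3C_2\sigma$ contains at most one candidate codeword from each coarse cell. The number it contains is therefore a sum of independent indicators, with mean

$$M=O\big(N^{2n-p}\,N^{2p}\,(\sigma/(L\delta))^n\big)=O(L^{-n}N^p).$$

Choose $L$ so that $eM/\Delta\le1/2$. The probability that this number reaches $\Delta$ is at most $M^\Delta/\Delta!\le2^{-\Delta}$.

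All codewords lie in a ball of radius $O(L\delta)$ about $x^\star$. This ball has a $C_2\sigma$-net of size $O((LN^2)^n)$. For large $N$, a union bound over the net gives a choice of the $v_j$ for which each candidate codeword has fewer than $\Delta$ others within distance $2C_2\sigma$.

**Choosing the marked points.** Join two candidates if their codewords are within $2C_2\sigma$. We use the following theorem of Haxell (2001): if the vertices of a finite graph of maximum degree at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set contains one vertex from each class. Taking the fine cells as classes proves (b). ∎

### Proof of Lemma 5 (Decoding)

Take $L>2C$, so that all errors are below $w/2$. Subtract $y^\star$ from each block, read and remove the flag, and obtain $I$.

In a block of type $i$, a coordinate in $I$ now equals $4wN^{i+1}b+wa+e+\xi$, where $e$ is the corresponding entry of $e_i$ and $\xi$ is the error. By Eq. (4),

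$$|wa+e+\xi|<2wN^{i+1},$$

so rounding gives $b$. If $i\ge1$, round the remainder to $w\mathbb Z$ and reduce it modulo $wN^i$. This gives $a$, and then $e$ exactly. If $i=0$, then $a=0$, and the remainder is $e+\xi$.

We now have the estimates $\hat e_i$ and $\nu$ of the symbols $\mu_i$. The latter determine $\bar\theta$, and hence $W$. Subtract $W\hat e_i$ from each block. The coordinates outside $I$ are then within $O(C\sigma)$ of their code values, so for large $L$ rounding to $w\mathbb Z$ recovers them. This gives $\nu$ of the symbols $\mu'_i$, and hence $\hat\theta$. The zero-sum conditions give the missing code vector. ∎

### Proof of Theorem 2 (Matching Controller)

Apply $u_0$ from Assumption 3. For $1\le k\le\nu$, the state contains the block

$$x_k^{\nu-k+1}=F(x_0,u_0,\theta)+O(\sigma).$$

Least squares, followed by projection onto $\Gamma$, gives an estimate $\tilde\theta_k=\theta+O(\sigma)$ that is a function of $x_k$ alone.

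**The case $\nu=1$.** Let $t$ be the marked point of the fine cell containing $\tilde\theta_1$, and let $j$ be its coarse cell. For small $\sigma$, we have $\|\theta-t\|\le2\sqrt p\,s$. Apply $u_1=U(x_1,X_j(t),\tilde\theta_1)$. Since $x_1$ and $u_1$ are bounded, Eq. (2) gives $x_2=X_j(t)+O(\sigma)$. We take $C_2$ large enough to cover this error before applying Lemma 4.

At even times $k\ge2$, Lemma 4(b) identifies $(j,t)$, and we use the input of Lemma 3(a). At odd times $k\ge3$, Lemma 4(a) identifies $j$, and we use the input of Lemma 3(b). By induction, the cycle continues forever with the same $(j,t)$.

**The case $\nu\ge2$.** At time 1, set $q=\lfloor\tilde\theta_1/\sigma\rfloor\in\mathbb Z^p$, and let $\tilde\theta$ be the projection of $\sigma q$ onto $\Gamma$. All discrete data are functions of $q$.

Each later estimate $\tilde\theta_k$ determines $q$ up to an additive $O(1)$. We include in the flag the residue of $q$ modulo a sufficiently large constant. At times $2,\dots,\nu$, the controller reads the flag from the newest block, and so recovers $q$ exactly.

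At times $1,\dots,\nu$, it can therefore compute a vector $\tilde y_i=y_i+O(\sigma)$ for the required type $i$, by replacing $\theta$ with $\tilde\theta$ in $e_0$. It applies $U(x_k,\tilde y_i,\tilde\theta)$. States and inputs are bounded, so Eq. (2) shows that the new block is $y_i+O(\sigma)$. At time $\nu+1$, the state consists of $\nu$ such blocks.

From then on, the controller uses Eq. (5). Suppose that decoding has been correct so far. Then

$$\Phi(x_k,u_k)=\Phi^\star(\bar\theta)+O(L\delta+N^{-\nu^2}),\qquad \theta-\hat\theta=O(\delta).$$

Since $p\le m$, we have $\chi\ge p\nu^2/(\nu+1)\ge4p/3$. Thus $\kappa\ge4/7$, and $L\delta^2\le\sigma$ for small $\sigma$. Moreover, $N^{-\nu^2}\delta\le\sigma$ because $\nu^2\ge\nu+1$. Hence $\Phi(x_k,u_k)(\theta-\hat\theta)=Wz+O(\sigma)$, and Eqs. (2), (4), and (5) give

$$x_{k+1}^\nu=y_i+W\sum_{l\ne i}(e_l-\hat e_l)+O(\sigma).$$

For $i=0$, the sum vanishes. Blocks of type 0 therefore have error at most a fixed $C_4\sigma$, including the noise added while they are shifted. For $i\ge1$, only $e_0-\hat e_0$ contributes, and its norm is at most $C_4\sigma$. So all blocks have error at most a fixed $C_5\sigma$. We take both constants large enough to cover the start-up blocks. Neither depends on $L$, so we can choose $L$ by Lemma 5 with $C=C_5$. This closes the induction.

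In both cases, $x_k=x^\star+O(L\delta)$ for all $k\ge\nu+1$. All inputs are bounded independently of $\sigma$, so they lie in $\mathcal U$ by Assumption 3. Since $L$ is now fixed, Eq. (3) completes the proof. ∎
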